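\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\X}{\mathbb X}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\AF}{\mathfrak A}
\newcommand{\one}{\mathbf 1}
\newcommand{\ff}{\mathbf f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{A global maximum principle for backward delayed systems\\ with arbitrary delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Huang proved a sufficient maximum principle for backward stochastic systems with small delay and convex control domain, using a time-advanced stochastic differential equation (ASDE) as the adjoint. We improve this result in three ways. First, we prove a global necessary condition for an arbitrary delay, delay measure and control domain, and determine exactly when it is valid. It holds for all problems whose linearizations lie in a given class if and only if each linear system of the class can attain every terminal value. Neither the state equation nor the ASDE has to be well posed, and under concavity the condition is also sufficient. Second, we verify the criterion for delays of any length under sign or rank conditions. For scalar recursive utilities, concavity can then be dropped as well. Third, we give a well-posed, strictly concave linear-quadratic problem that has no maximum principle, not even an abnormal one.
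\end{abstract}

\section{Introduction}

Consider the controlled backward stochastic differential equation (BSDE) with time-delayed generator
\begin{equation}\label{state}
\left\{\begin{aligned}
-dy(t)&=f\big(t,y(t),y_\delta(t),z(t),z_\delta(t),v(t),v_\delta(t)\big)dt-z(t)dW(t),\quad t\in[0,T],\\
y(T)&=\xi,
\end{aligned}\right.
\end{equation}
where the paths of $y,z,v$ on $[-\delta,0)$ are prescribed and
\[
y_\delta(t)=\int_{(0,\delta]}\phi(t,r)\,y(t-r)\,\alpha(dr),
\]
with $z_\delta,v_\delta$ defined likewise. The control takes values in a set $U$, and one maximizes
\begin{equation}\label{cost}
J(y,z,v)=\E\int_0^T l(t,y,y_\delta,z,z_\delta,v,v_\delta)\,dt+\gamma(y(0)).
\end{equation}
Chen and Huang \cite[Theorems 3.2 and 3.4 of the arXiv version]{ch} identified the adjoint equation as an ASDE. They proved that a maximum condition is sufficient for optimality when $\delta$ is small, $U$ is convex and the Hamiltonian is concave. The bound on $\delta$ reflects a real difficulty: for large delays, \eqref{state} may have no solution or infinitely many (Delong and Imkeller \cite{di}), and so may the ASDE.

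We let $\delta$ be arbitrary and maximize $J$ over all solutions $(y,z,v)$ of \eqref{state}. Our main result, Theorem \ref{main}, replaces smallness of the delay by a condition that is both necessary and sufficient. The condition is that every linearized equation can attain every terminal value, possibly with the help of the directions in which the control is unconstrained. No uniqueness or a priori estimate is assumed. The conclusion is a global maximum principle in normal form, for nonlinear systems and non-convex $U$. Three examples show its range.

\medskip
{\it Example 1.1} (\emph{Recursive utility}) Let $y$ be scalar, $J=y(0)$ and $\phi\ge0$. Suppose that $f$ has no control delay and is nonincreasing in $y_\delta$. Then, for all $\delta$ and $T$, a control is optimal if and only if it maximizes $f$ along its own trajectory. No concavity is needed (Theorem \ref{utility}).

\medskip
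{\it Example 1.2} (\emph{Pension fund}) The pension model of \cite{ch}, based on Federico \cite{fe}, is treated there for a linear surplus and a small delay. We characterize its optimal controls for a nonlinear convex surplus, any delay and any set of consumption rates (Proposition \ref{pension}).

\medskip
{\it Example 1.3} (\emph{A possibly ill-posed system}) Take a pointwise delay, $U=\R^k$ and $f=Py+Bv+F(t,y_\delta,z_\delta,v_\delta)$, where $(P,B)$ satisfies Kalman's rank condition. The principle holds for every $\delta$ and every $C^1$ Lipschitz function $F$, however large its Lipschitz constant (Proposition \ref{regimes}).

\medskip
The closest earlier result is the journal version of \cite{ch}, which adds a necessary condition in the same setting. Related problems for delayed BSDEs were studied by Shi \cite{sh}, Wu and Wang \cite{ww}, Wen and Shi \cite{ws}, and Meng and Shi \cite{ms}. To our knowledge, these works all stay in the range where a contraction argument solves the state equation, and their necessary conditions use convex variations. For BSDEs without delay, the global principle is due to Dokuchaev and Zhou \cite{dz}. The global principles of \cite{gm,mswz,li} concern delayed forward or forward-backward systems.

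As in Kohlmann and Zhou \cite{kz}, we regard $z$ as a control, so that $y(T)=\xi$ becomes an almost sure constraint. For constraints of this kind, Liu, L\"u, Zhang and Zhang \cite{llzz} obtain Fritz John conditions from finite codimensionality and a priori estimates. We use Clarke's notion of calmness \cite{cl}, Ekeland's argument for G\^ateaux differentiable maps \cite{ek2} (see Jourani and Silva \cite{js} for its use in stochastic control), and a randomized form of the diffuse variations of Li and Yong \cite{ly}. The criterion is exact because of two properties that come from the Brownian filtration. A closed space of attainable terminal values must be the whole space, and attainability is automatically uniform over a class of coefficients.

Section 2 proves these two properties. Section 3 contains the maximum principles. Sections 4--6 treat the examples and the counterexample.

\section{Notations and Preliminaries}

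Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\,|\F_t]$. We denote by $L^2$ the space of square integrable $\F_T$-measurable variables, and by $\LL$ the space of square integrable progressively measurable processes on $[0,T]$. Both norms are written $\|\cdot\|$. Processes are set to zero after $T$, and progressively measurable versions are always chosen. The constant $C$ may change from line to line.

Throughout, $T,\delta>0$ are arbitrary and $\alpha$ is a finite measure on $(0,\delta]$. The real weight $\phi(t,r)$ is jointly measurable, progressive in $(t,\omega)$, and bounded by $M$. Put $m=M\alpha((0,\delta])$. An atom at lag zero can be absorbed into $f$ and $l$, and a bounded density in absolute time can be absorbed into $\phi$.

For $x\in\LL$, let $Dx$ be $x_\delta$ computed with zero initial path. By Fubini's theorem, $D$ is well defined on $\LL$, its adjoint is
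\[
D^*g(t)=\E_t\int\phi(t+r,r)\,g(t+r)\,\alpha(dr),
\]
and
\begin{equation}\label{D}
\int_0^t|Dx|^jds\le m^j\int_0^t|x|^jds\quad(j=1,2),\qquad
\|\one_{[t,T]}D^*g\|\le M\alpha((0,T-t])\,\|\one_{[t,T]}g\|.
\end{equation}

Fix a linear subspace $V\subset\R^k$, possibly $\{0\}$. A \emph{coefficient} is a bounded progressively measurable process $A=(A_1,\dots,A_6)$ of linear maps into $\R^n$, defined on $\R^n,\R^n,\R^{n\times d},\R^{n\times d},V,V$ respectively. It determines the equation
\begin{equation}\label{lin}
-dY=(A_1Y+A_2DY+A_3Z+A_4DZ+A_5\nu+A_6D\nu)\,dt-Z\,dW.
\end{equation}
Let $\X=\R^n\times\LL(\R^{n\times d})\times\LL(V)$. Given $(Y(0),Z,\nu)\in\X$, equation \eqref{lin} is solved forward in time by pathwise Picard iteration, using \eqref{D}. This defines a bounded operator
\[
L_A:\X\to L^2,\qquad L_A(Y(0),Z,\nu)=Y(T).
\]
Thus $L_A$ is onto precisely when \eqref{lin} has a solution $(Y,Z,\nu)$ for every terminal value. Put
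\[
\A_yp=A_1^\top p+D^*(A_2^\top p),\quad \A_zp=A_3^\top p+D^*(A_4^\top p),\quad \A_vp=A_5^\top p+D^*(A_6^\top p).
\]
For $\eta\in L^2$ and $g\in\LL$, consider the anticipated BSDE (cf.\ Peng and Yang \cite{py})
\begin{equation}\label{absde}
dp=(\A_yp+g)\,dt+q\,dW,\qquad p(T)=\eta.
\end{equation}
It is equivalent to $p(t)=\E_t[\eta-\int_t^T(\A_yp+g)ds]$, and $\int_t^T\|\A_yp(s)\|ds\le C\int_t^T\|p(s)\|ds$. Picard iteration and Gronwall's lemma therefore give a unique solution on every interval $[t,T]$, whatever $\delta$ is, with
\begin{equation}\label{est}
\sup_t\big(\|p(t)\|+\|\A_yp(t)\|+\|\A_zp(t)\|+\|\A_vp(t)\|\big)+\|q\|\le C(\|\eta\|+\|g\|).
\end{equation}
In the rest of this section $g=0$. It\^o's formula for $\ip pY$ gives
\begin{equation}\label{dual}
L_A^*\eta=\big(p(0),\ q-\A_zp,\ -\A_vp\big).
\end{equation}
Define the quadratic forms
\[
Q_t(\eta)=\E\Big[|p(t)|^2+\int_t^T\big(|q-\A_zp|^2+|\A_vp|^2\big)ds\Big].
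\]
Then $Q_T(\eta)=\|\eta\|^2$ and $Q_0(\eta)=\|L_A^*\eta\|^2$. In particular, $L_A$ is onto if and only if $\|\eta\|^2\le CQ_0(\eta)$ for all $\eta$. For $s\le t$, It\^o's formula for $|p|^2$ and \eqref{est} give
\begin{gather}
Q_t(\eta)-Q_s(\eta)=\E\int_s^t\big(2\ip p{\A_yp}+2\ip q{\A_zp}-|\A_zp|^2-|\A_vp|^2\big)d\tau,\label{Qid}\\
|Q_t(\eta)-Q_s(\eta)|\le C\sqrt{t-s}\,\|\eta\|^2.\label{Qhol}
\end{gather}

\begin{thm}\label{closed}
If $L_A$ has closed range, then it is onto.
\end{thm}

\begin{proof}
Suppose the range is closed and proper, and let $\mathcal N=\ker L_A^*$. By the closed range theorem there is $c_0\in(0,1)$ such that
\begin{equation}\label{gap}
Q_0(\zeta)\ge c_0\operatorname{dist}(\zeta,\mathcal N)^2,\qquad \zeta\in L^2.
\end{equation}
The function $c(t)=\inf_{\|\eta\|=1}Q_t(\eta)$ is continuous by \eqref{Qhol}, with $c(0)=0$ and $c(T)=1$. Fix $t\in(0,T)$ with $c(t)=c_0/4$, and fix $\eta$ with $\|\eta\|=1$ and $Q_t(\eta)\le c_0/2$.

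For large $j$, let $\sigma_j$ be the sign of $W^1(t)-W^1(t-1/j)$. It is centered and independent of $\F_{t-1/j}$. Hence, for $X\in L^2$, $s<t$ and large $j$,
\begin{equation}\label{osc}
\|\E_s[\sigma_jX]\|\le\|\E_tX-\E_{t-1/j}X\|\longrightarrow0.
\end{equation}
Let $(p,q)$ and $(p_j,q_j)$ solve \eqref{absde} with terminal values $\eta$ and $\sigma_j\eta$. By uniqueness, $(p_j,q_j)=\sigma_j(p,q)$ on $[t,T]$, so $Q_t(\sigma_j\eta)=Q_t(\eta)$.

We first show that $Q_0(\sigma_j\eta)\to Q_t(\eta)$. Put $\rho(s)=\limsup_j\|p_j(s)\|$ for $s<t$, and $\rho(s)=0$ for $s\ge t$. Split the integral defining $D^*$ according to whether $s+r<t$ or not. Then \eqref{osc}, \eqref{est} and the reverse Fatou lemma give, for a.e.\ $s<t$,
\begin{equation}\label{rho}
\limsup_j\big(\|\A_yp_j(s)\|+\|\A_zp_j(s)\|+\|\A_vp_j(s)\|\big)\le C\Big(\rho(s)+\int\rho(s+r)\alpha(dr)\Big).
\end{equation}
Since $p_j(s)=\E_s[\sigma_jp(t)]-\E_s\int_s^t\A_yp_j\,d\tau$, it follows that $\rho(s)\le C\int_s^t\rho\,d\tau$. So $\rho=0$, and the three processes in \eqref{rho} tend to zero in mean square on $[0,t]$. The claim follows from \eqref{Qid}.

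Next we show that $\operatorname{dist}(\sigma_j\eta,\mathcal N)\to1$. Since $c(t)>0$, the bilinear form of $Q_t$ is an equivalent inner product on $L^2$. So there is $\tilde\eta$, with solution $\tilde p$, such that $Q_t(\tilde\eta,\zeta)=\E\ip\eta\zeta$ for all $\zeta$. Let $\zeta\in\mathcal N$ with $\|\zeta\|\le1$. Its solution satisfies $q^\zeta=\A_zp^\zeta$ and $\A_vp^\zeta=0$, so
\[
\E\ip{\sigma_j\eta}\zeta=Q_t(\tilde\eta,\sigma_j\zeta)=\E\big[\sigma_j\ip{\tilde p(t)}{p^\zeta(t)}\big].
\]
The last expectation vanishes if $\tilde p$ and $p^\zeta$ are evaluated at $t-1/j$ instead of $t$. Moreover $\|\tilde p(t)-\tilde p(t-1/j)\|\to0$, while $q^\zeta=\A_zp^\zeta$ and \eqref{est} give $\|p^\zeta(t)-p^\zeta(t-1/j)\|\le Cj^{-1/2}$. Thus $\E\ip{\sigma_j\eta}\zeta\to0$ uniformly in $\zeta$, as required.

Now \eqref{gap}, applied to $\sigma_j\eta$, gives $c_0/2\ge c_0$, a contradiction.
\end{proof}

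A \emph{class} is a nonempty, uniformly bounded family $\AF$ of coefficients that is stable under pasting: $\sum_j\one_{S_j}A^j\in\AF$ whenever $A^j\in\AF$ and $(S_j)$ is a countable partition of $[0,T]\times\Omega$ into progressively measurable sets. A single coefficient forms a class. So do all the coefficients with values in a given bounded set of matrices.

\begin{thm}\label{uniform}
If $L_A$ is onto for every $A$ in a class $\AF$, there is $N_0$ such that $\|\eta\|\le N_0\|L_A^*\eta\|$ for all $A\in\AF$ and $\eta\in L^2$.
\end{thm}

\begin{proof}
Otherwise there are $A^j\in\AF$, with forms $Q^j$, and $\eta_j$ such that $\|\eta_j\|=1$ and $Q^j_0(\eta_j)\le1/j$. Let $X_j(t)$ be the random variable inside the expectation defining $Q_t^j(\eta_j)$. As $t\downarrow0$, we have $X_j(t)\to X_j(0)$ in $L^1$, and $\E_tX\to\E X$ in $L^1$ for every integrable $X$. We can therefore choose $t_j\downarrow0$ in $(0,T)$ with
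\[
\E\big|\E_{t_j}X_j(t_j)-Q_0^j(\eta_j)\big|+\E\big|\E_{t_j}|\eta_j|^2-1\big|\le4^{-j}/(4j).
\]
Choose $B_j\in\F_{t_j}$ with $\PP(B_j)=4^{-j}$. The events $\Omega_j=B_j\setminus\bigcup_{i>j}B_i\in\F_{t_j}$ are disjoint, and $\PP(\Omega_j)\ge4^{-j}/2$.

Let $A\in\AF$ equal $A^j$ on $[t_j,T]\times\Omega_j$ for each $j$, and $A^1$ elsewhere. Put $\zeta_j=\one_{\Omega_j}\eta_j$. On $[t_j,T]$, the solution of \eqref{absde} for $(A,\zeta_j)$ is $\one_{\Omega_j}$ times the solution for $(A^j,\eta_j)$. Hence
\[
\|\zeta_j\|^2\ge\PP(\Omega_j)/2,\qquad Q_{t_j}(\zeta_j)=\E[\one_{\Omega_j}X_j(t_j)]\le2\PP(\Omega_j)/j.
\]
By \eqref{Qhol}, $Q_0(\zeta_j)\le(4/j+C\sqrt{t_j})\|\zeta_j\|^2$. So $L_A$ is not onto, a contradiction.
\end{proof}

\section{Optimal control of backward systems with arbitrary delay}

Let $U\subset\R^k$ be a nonempty Borel set with $U+V=U$. The choice $V=\{0\}$ is always allowed and puts no restriction on $U$. A \emph{control} is a $U$-valued element of $\LL$. The initial paths are deterministic and square integrable, and $\xi\in L^2$. We write $x$ for the argument $(y,y_\delta,z,z_\delta)$ and $w$ for the argument $v_\delta$. For some constant $K$ and some $\kappa\in\LL$ with $\kappa\ge1$, we assume the following from now on.

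\medskip
\textbf{(H3.1)} The functions $f,l$ are jointly measurable and progressive in $(t,\omega)$. For each $v\in U$, the map $(x,\nu,w)\mapsto(f,l)(t,x,v+\nu,w)$, with $\nu\in V$ and $w\in\R^k$, is $C^1$. We denote its derivative in $\nu$ by $(f_\nu,l_\nu)$. The function $\gamma$ is $C^1$.

\textbf{(H3.2)} The derivatives $f_x,f_\nu,f_w$ are bounded by $K$, and $l_x,l_\nu,l_w$ are bounded by $K(\kappa+|x|+|v|+|w|)$. Also $|f(t,0,v,0)|\le K(\kappa+|v|)$ and $|l(t,0,v,0)|\le K(\kappa^2+|v|^2)$.

\medskip
Every choice of $y(0)\in\R^n$, $z\in\LL$ and a control $v$ determines a unique forward solution $y$ of the first line of \eqref{state}. We call $(y,z,v)$ a \emph{free triple}. It is \emph{admissible} if $y(T)=\xi$, and \emph{optimal} if it maximizes $J$ among admissible triples. When \eqref{state} is uniquely solvable for each control, this is the problem of \cite{ch}. The problem is \emph{of class $\AF$} if the coefficient $(f_y,f_{y_\delta},f_z,f_{z_\delta},f_\nu,f_w|_V)$, evaluated along any free triple, belongs to $\AF$.

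Define the Hamiltonian by
\[
H(t,x,v,w,p)=l(t,x,v,w)-\ip{f(t,x,v,w)}p.
\]
Fix an admissible triple $(y,z,u)$ and put $\Theta=(y,y_\delta,z,z_\delta)$. Derivatives without displayed arguments are evaluated along $(\Theta,u,u_\delta,p)$. The adjoint equation is the ASDE of \cite{ch},
\begin{equation}\label{asde}
dp=-(H_y+D^*H_{y_\delta})\,dt-(H_z+D^*H_{z_\delta})\,dW,\qquad p(0)=-\gamma_y(y(0)),
\end{equation}
to be solved by a continuous process $p\in\LL$. We use the increment notation
\[
H[t;v,w]=H(t,\Theta(t),v,u_\delta(t)+w,p(t))-H(t,\Theta(t),u(t),u_\delta(t),p(t)),
\]
and likewise for $f$ and $l$. Let $\alpha^c$ be the atomless part of $\alpha$. For a control $v$, set
\begin{align*}
\mathcal H(t;v)={}&H[t;v(t),0]+\Big\langle\E_t\int\phi(t+r,r)H_w(t+r)\,\alpha^c(dr),\ v(t)-u(t)\Big\rangle\\
&+\E_t\sum_{r\le T-t}H\big[t+r;\ u(t+r),\ \alpha(\{r\})\phi(t+r,r)(v(t)-u(t))\big].
\end{align*}
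The sum runs over the atoms of $\alpha$. It converges in $L^1(dt\otimes\PP)$ by (H3.2) and the mean value theorem. The \emph{global maximum condition} is
\begin{equation}\label{max}
\mathcal H(t;v)\le0\quad dt\otimes\PP\text{-a.e., for every control }v.
\end{equation}

\begin{rmk}\label{forms}\rm
Put $\psi=D^*H_w$. Suppose that $\alpha$ has no atoms, or that $H$ is affine in $w$ (as it is when there is no control delay). By measurable selection, \eqref{max} then says that, almost everywhere,
\begin{equation}\label{max2}
u(t)\ \text{ maximizes }\ v\mapsto H(t,\Theta(t),v,u_\delta(t),p(t))+\ip{\psi(t)}v\ \text{ over }U.
\end{equation}
For general $\alpha$, suppose that $U$ is convex and $H$ is differentiable in $v$. Apply \eqref{max} to $u+\varepsilon(v-u)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives the condition of \cite{ch}:
\begin{equation}\label{max3}
\ip{H_v+\psi}{v-u}\le0.
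\end{equation}
\end{rmk}

Following Clarke \cite{cl}, we call $(y,z,u)$ \emph{calm} if there is $N$ such that
\begin{equation}\label{calm}
J(y',z',v')\le J(y,z,u)+N\|y'(T)-\xi\|
\end{equation}
for all free triples with $|y'(0)-y(0)|+\|z'-z\|+\|v'-u\|$ small enough.

\begin{thm}[Necessary condition]\label{nec}
If $(y,z,u)$ is calm, then \eqref{asde} has a solution satisfying \eqref{max}.
\end{thm}

\begin{proof}
Put $\ff=(f,l)$ and $\Lambda=\kappa+|\Theta|+|u|+|u_\delta|\in\LL$. Call $v$ a \emph{test control} if $\Lambda+|v|$ is bounded on $\{v\ne u\}$. For such $v$, define
\begin{gather*}
\Psi_t(w)=\ff[t;u(t),w],\qquad \mu_{t,v}(dr)=\one_{\{r\le t\}}\phi(t,r)(v-u)(t-r)\,\alpha(dr),\\
\Delta\ff(t;v)=\ff[t;v(t),0]+\int\Big(\int_0^1\Psi_t'\big(\lambda\mu_{t,v}(\{r\})\big)d\lambda\Big)\mu_{t,v}(dr).
\end{gather*}
An atom $r$ contributes $\Psi_t(\mu_{t,v}(\{r\}))$ to this integral, and $|\Delta\ff|\le C\Lambda$. Fix finitely many test controls $v_i$ and weights $\theta_i\ge0$, indexed by $i\ge1$. Put $\bar{\ff}=(\bar f,\bar l)=\sum_i\theta_i\Delta\ff(\cdot;v_i)$.

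\smallskip
\emph{Step 1: construction of the variation.} For small $\varepsilon>0$, partition $[0,T]$ into intervals $I_j$ of equal length $h\le\varepsilon^3$. On an auxiliary probability space, with expectation $\mathbf E$, take independent labels $\iota_j$ that equal $i\ge1$ with probability $\varepsilon\theta_i$ and equal $0$ otherwise. With $v_0=u$, set
\[
v^\varepsilon=v_{\iota_j}\text{ on }I_j,\qquad S=\bigcup_{\iota_j\ne0}I_j,\qquad g^\varepsilon(t)=\ff\big[t;v^\varepsilon(t),D(v^\varepsilon-u)(t)\big].
\]
If the labels are changed only on a union $S'$ of intervals, then by (H3.2) $g^\varepsilon(t)$ changes by at most
\begin{equation}\label{change}
C\one_{S'}(t)+C\Lambda(t)\int\one_{S'}(t-r)\,\alpha(dr).
\end{equation}
Thus changing $\iota_j$ changes $\int_0^tg^\varepsilon ds$ by at most $b_j=C\int_{I_j}\tilde\Lambda\,ds$, where $\tilde\Lambda(s)=1+\int\Lambda(s+r)\alpha(dr)$ is square integrable. By the Efron--Stein inequality \cite{st}, a function of independent variables with such bounded differences has variance at most $\sum_jb_j^2$. Hence
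\begin{equation}\label{var}
\E\,\mathbf E\Big|\int_0^t(g^\varepsilon-\mathbf Eg^\varepsilon)ds\Big|^2\le Ch\,\E\int_0^T\tilde\Lambda^2ds\le C\varepsilon^3.
\end{equation}

We claim that $\varepsilon^{-1}\mathbf Eg^\varepsilon\to\bar\ff$ in $\LL$. By \eqref{change} with $S'=S$, we have $|\varepsilon^{-1}\mathbf Eg^\varepsilon|\le C\Lambda$. So it suffices to prove convergence at a fixed $(t,\omega)$. Write $\mu_i=\mu_{t,v_i}$, $X_j=\mu_{\iota_j}(t-I_j)$ and $X=\sum_jX_j$. Then $\sum_j|X_j|\le C$, $\mathbf E\sum_j|X_j|\le C\varepsilon$, and
\[
g^\varepsilon(t)=\big(\ff[t;v^\varepsilon(t),X]-\Psi_t(X)\big)+\Psi_t(X).
\]
The first term vanishes unless the interval containing $t$ has a label $i\ge1$. Conditionally on that label, the mean of $|X|$ is at most $C\alpha((0,h])+C\varepsilon\to0$. So the first term has mean $\varepsilon\sum_i\theta_i\ff[t;v_i(t),0]+o(\varepsilon)$.

For the second term, let $\varpi$ be a concave modulus of continuity of $\Psi_t'$ on a large ball, and put $R_j=\sum_{j'<j}X_{j'}$. Then
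\[
|\Psi_t(R_j+X_j)-\Psi_t(R_j)-\Psi_t(X_j)|\le\varpi(|R_j|)\,|X_j|.
\]
Sum over $j$. Independence and Jensen's inequality give
\[
\Big|\mathbf E\Psi_t(X)-\varepsilon\sum_i\theta_i\sum_j\Psi_t(\mu_i(t-I_j))\Big|\le C\varepsilon\,\varpi(C\varepsilon)=o(\varepsilon).
\]
If $I(r)$ denotes the interval $t-I_j$ that contains $r$, then
\[
\sum_j\Psi_t(\mu_i(t-I_j))=\int\Big(\int_0^1\Psi_t'\big(\lambda\mu_i(I(r))\big)d\lambda\Big)\mu_i(dr).
\]
Since $\mu_i(I(r))\to\mu_i(\{r\})$ as $h\to0$, dominated convergence proves the claim.

Put $\Gamma^\varepsilon(t)=(\Gamma_f^\varepsilon,\Gamma_l^\varepsilon)(t)=\int_0^t(\varepsilon^{-1}g^\varepsilon-\bar\ff)ds$. By the claim, \eqref{var}, the bound $\mathbf E|S|\le C\varepsilon$ and Markov's inequality, we can fix deterministic labels for each $\varepsilon$ so that
\begin{equation}\label{Gamma}
|S|\le C\varepsilon,\qquad\|\Gamma^\varepsilon(T)\|+\|\Gamma^\varepsilon\|\to0.
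\end{equation}
Then $v^\varepsilon$ is a control and $v^\varepsilon\to u$ in $\LL$.

\smallskip
\emph{Step 2: expansion.} Let $Y_0\in\R^n$ and $Z\in\LL$. Let $Y$ be the forward solution of
\[
-dY=(f_x\hat\Theta+\bar f)dt-Z\,dW,\qquad Y(0)=Y_0,\qquad\hat\Theta=(Y,DY,Z,DZ).
\]
Consider the free triple generated by $(y(0)+\varepsilon Y_0,\,z+\varepsilon Z,\,v^\varepsilon)$, with state $y^\varepsilon$ and payoff $J^\varepsilon$. Put $Y^\varepsilon=(y^\varepsilon-y)/\varepsilon$, $\hat\Theta^\varepsilon=(Y^\varepsilon,DY^\varepsilon,Z,DZ)$ and
\[
\ff_x^\varepsilon=\int_0^1\ff_x(t,\Theta+\lambda\varepsilon\hat\Theta^\varepsilon,v^\varepsilon,v_\delta^\varepsilon)\,d\lambda.
\]
Then
\begin{equation}\label{diff}
Y^\varepsilon(t)-Y(t)=-\int_0^tf_x^\varepsilon(\hat\Theta^\varepsilon-\hat\Theta)ds-\int_0^t(f_x^\varepsilon-f_x)\hat\Theta\,ds-\Gamma_f^\varepsilon(t).
\end{equation}
By \eqref{D}, \eqref{Gamma} and Gronwall's lemma, $\hat\Theta^\varepsilon$ is bounded in $\LL$. Since $v^\varepsilon=u$ off $S$ and $v_\delta^\varepsilon\to u_\delta$, it follows that $\ff_x^\varepsilon\to\ff_x$ in measure. Hence $(f_x^\varepsilon-f_x)\hat\Theta\to0$ in $\LL$. Using \eqref{diff} again, we get $\hat\Theta^\varepsilon\to\hat\Theta$ in $\LL$ and $Y^\varepsilon(T)\to Y(T)$ in $L^2$. Also $|l_x^\varepsilon|\le C(\Lambda+\varepsilon|\hat\Theta^\varepsilon|)$, so $l_x^\varepsilon\to l_x$ in $\LL$. Together with \eqref{Gamma}, this gives
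\[
\frac{J^\varepsilon-J(y,z,u)}\varepsilon\longrightarrow\dot J:=\ip{\gamma_y}{Y_0}+\E\int_0^T(l_x\hat\Theta+\bar l)\,dt.
\]
Calmness now yields $\dot J\le N\|Y(T)\|$.

\smallskip
\emph{Step 3: the multiplier.} As $Y_0,Z,(v_i),(\theta_i)$ vary, the pairs $(\dot J,Y(T))$ form a convex cone in $\R\times L^2$. It does not meet the open convex cone $\{(s,\zeta):s>N\|\zeta\|\}$, which contains $(1,0)$. By separation, there is $\eta\in L^2$ with $\dot J+\E\ip\eta{Y(T)}\le0$ for all these pairs. Solve
\[
dp=-(H_y+D^*H_{y_\delta})dt+q\,dW,\qquad p(T)=\eta,
\]
which is of the form \eqref{absde}. It\^o's formula for $\ip pY$ turns the inequality into
\[
\ip{p(0)+\gamma_y}{Y_0}+\E\int_0^T\ip{q+H_z+D^*H_{z_\delta}}Z\,dt+\E\int_0^T\big(\bar l-\ip p{\bar f}\big)dt\le0.
\]
Since $Y_0$ and $Z$ are arbitrary, $p$ solves \eqref{asde}. Now take a single test control $v$. Shifting time by $r$ in the $\alpha$-integral and conditioning on $\F_t$, we obtain $\E\int_0^T\mathcal H(t;v)dt\le0$.

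Finally, let $v$ be any control and $B=\{\mathcal H(\cdot;v)>0,\ \Lambda+|v|\le R\}$. Then $v^B=\one_Bv+\one_{B^c}u$ is a test control, and $\mathcal H(\cdot;v^B)=\one_B\mathcal H(\cdot;v)$. So $B$ is null for every $R$, which proves \eqref{max}.
\end{proof}

We come to the main result.

\begin{thm}[Exact range of the maximum principle]\label{main}
Let $T,\delta,\alpha,\phi,V$ be arbitrary, and let $\AF$ be a class. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $A\in\AF$ and $\zeta\in L^2$, equation \eqref{lin} has at least one solution $(Y,Z,\nu)$ with $Y(T)=\zeta$.
\item[(b)] For every problem of class $\AF$ and each of its optimal triples, there is exactly one process $p$ satisfying the ASDE \eqref{asde} and the global maximum condition \eqref{max}.
\item[(c)] Such a process exists at the optimal triple whenever the state equation is \eqref{lin} with $A\in\AF$, $U=V$ and $\xi=0$, and the payoff is $J=\ip g\chi_\X-\frac12\|\chi\|_\X^2$, where $\chi=(y(0),z,v)$ and $g\in\X$.
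\end{enumerate}
If these conditions hold, every problem of class $\AF$ has admissible triples.
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). By Theorem \ref{uniform}, each $L_A$ with $A\in\AF$ has a right inverse of norm at most $N_0$. Fix a free triple $(y',z',v')$. For $\chi=(y_0,\tilde z,\nu)\in\X$, let $F(\chi)=\tilde y(T)-\xi$, where $\tilde y$ is generated by $(y_0,\tilde z,v'+\nu)$. By Gronwall's lemma and dominated convergence, as in \eqref{diff}, the map $F:\X\to L^2$ is Lipschitz and G\^ateaux differentiable. At each point its derivative is $L_A$ for some $A\in\AF$.

Put $\chi'=(y'(0),z',0)$. Ekeland's variational principle \cite{ek1}, applied to the continuous nonnegative function $\|F\|$, gives $\bar\chi\in\X$ with
\[
\|F(\bar\chi)\|+\frac{\|\bar\chi-\chi'\|}{2N_0}\le\|F(\chi')\|,\qquad
\|F(\chi)\|\ge\|F(\bar\chi)\|-\frac{\|\chi-\bar\chi\|}{2N_0}\quad\text{for all }\chi.
\]
Choose $\hat\chi$ with $F'(\bar\chi)\hat\chi=-F(\bar\chi)$ and $\|\hat\chi\|\le N_0\|F(\bar\chi)\|$. At $\chi=\bar\chi+\varepsilon\hat\chi$, the second inequality gives
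\[
(1-\varepsilon)\|F(\bar\chi)\|+o(\varepsilon)\ge(1-\varepsilon/2)\|F(\bar\chi)\|.
\]
So $F(\bar\chi)=0$. Thus $\bar\chi$ generates an admissible triple, which proves the last assertion, and
\begin{equation}\label{error}
\|\bar\chi-\chi'\|\le2N_0\|y'(T)-\xi\|.
\end{equation}
By (H3.1) and (H3.2), $F$ is bounded and $J$ is Lipschitz on bounded subsets of $\X$, uniformly for bounded $\|v'\|$. Hence \eqref{error} implies that every optimal triple is calm, and Theorem \ref{nec} provides $p$.

For uniqueness, apply \eqref{max} to $u\pm\varepsilon\nu$ with $\nu\in\LL(V)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $\A_vp=l_\nu+\Pi_VD^*l_w$, where $A$ is the linearization along the optimal triple and $\Pi_V$ is the orthogonal projection. By \eqref{dual}, the difference of two such processes solves \eqref{absde} with $g=0$ and a terminal value in $\ker L_A^*=\{0\}$. It therefore vanishes.

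(b)$\Rightarrow$(c). The problems in (c) satisfy (H3.1) and (H3.2), with $A_6$ extended to $\R^k$ as $A_6\Pi_V$, and they are of class $\AF$.

(c)$\Rightarrow$(a). Let $A\in\AF$ and $g=(g_0,g_1,g_2)\in(\ker L_A)^\perp$. The admissible triples correspond to $\chi\in\ker L_A$, where $J=-\frac12\|\chi\|^2$. So zero is optimal. By (c), there is $p$ with
\[
dp=\A_yp\,dt+(\A_zp-g_1)dW,\qquad p(0)=-g_0,\qquad \ip{g_2-\A_vp}v\le\tfrac12|v|^2\quad\text{for all }v\in\LL(V).
\]
The last condition forces $\A_vp=g_2$. By \eqref{dual}, $L_A^*p(T)=-g$. Thus the range of $L_A^*$ is the closed space $(\ker L_A)^\perp$. Consequently $L_A$ has closed range, and it is onto by Theorem \ref{closed}.
\end{proof}

The next theorem follows the Mangasarian and Arrow arguments of \cite{ch}. Case (i) is their Theorem 3.2 for arbitrary delay. Case (ii) extends their Theorem 3.4 to delayed controls.

\begin{thm}[Sufficient condition]\label{suff}
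Let $(y,z,u)$ be admissible, let $p$ satisfy \eqref{asde} and \eqref{max}, and let $\gamma$ be concave. Assume one of the following.
\begin{enumerate}
\item[(i)] $U$ is convex, and $H(t,\cdot,p(t))$ is concave and $C^1$ in $(x,v,w)$.
\item[(ii)] Either $\alpha$ has no atoms or $H$ is affine in $w$, and the function
\[
\hat H(t,x,w)=\sup_{v\in U}\{H(t,x,v,w,p(t))+\ip{\psi(t)}v\}
\]
is concave in $(x,w)$.
\end{enumerate}
Then $(y,z,u)$ is optimal and calm.
\end{thm}

\begin{proof}
Let $(y',z',v)$ be a free triple and put $\Theta'=(y',y'_\delta,z',z'_\delta)$. We claim that
\begin{equation}\label{conc}
H(t,\Theta',v,v_\delta,p)-H(t,\Theta,u,u_\delta,p)-\ip{H_x}{\Theta'-\Theta}\le\ip{H_w}{D(v-u)}-\ip\psi{v-u}.
\end{equation}
In case (i), this follows from concavity and \eqref{max3}. In case (ii), the differentiable function $H(t,x,u,w,p)+\ip\psi u$ lies below $\hat H$, and by \eqref{max2} it touches $\hat H$ at $(\Theta,u_\delta)$. Hence the concave function $\hat H$ is finite and has supergradient $(H_x,H_w)$ at that point, which gives \eqref{conc}.

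Since $\psi=D^*H_w$, the right side of \eqref{conc} has zero integral over $[0,T]\times\Omega$. By It\^o's formula for $\ip p{y'-y}$, the quantity
\[
J(y',z',v)-J(y,z,u)+\E\ip{p(T)}{y'(T)-\xi}
\]
equals the integral of the left side of \eqref{conc} plus $\gamma(y'(0))-\gamma(y(0))-\ip{\gamma_y}{y'(0)-y(0)}$. It is therefore nonpositive. This proves optimality, and \eqref{calm} with $N=\|p(T)\|$.
\end{proof}

\begin{rmk}\rm
Theorem \ref{main} concerns all the problems of a class. If (a) fails, a particular problem may still obey the principle. Calmness is then sufficient by Theorem \ref{nec}, and it is necessary under the concavity hypotheses of Theorem \ref{suff}. We make no claim about the existence of optimal controls.
\end{rmk}

\section{Application I: Small delays and rank conditions}

Any existence theorem that covers all generators with a given Lipschitz bound gives (a) for the corresponding class. Part (i) below is an explicit instance, in the regime of \cite{ch}. Parts (ii) and (iii) restrict neither the length of the delay nor the size of the delayed terms. The rank condition in (iii) is Peng's \cite{pe} for systems without delay.

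\begin{prop}\label{regimes}
Let $|A_i|\le K$ for all $i$. Then $L_A$ is onto in each of the following cases.
\begin{enumerate}
\item[(i)] $\delta(2K_1+K_1^2)<1$, where $K_1=K(1+m\sqrt e)$.
\item[(ii)] For some $c,h>0$, we have $|A_5(t)^\top b|\ge c|b|$ for all $b\in\R^n$ and $t\in[T-h,T]$.
\item[(iii)] For some $h>0$, $\alpha((0,h])=0$ and $A_1,A_3,A_5$ are deterministic constants on $[T-h,T]$. Moreover, writing $A_3z=\sum_jA_3^jz^j$ in terms of the columns $z^j$ of $z$, the only subspace that contains $A_5V$ and is invariant under $A_1,A_3^1,\dots,A_3^d$ is $\R^n$.
\end{enumerate}
With its constants fixed, each case defines a class for which Theorem \ref{main}(b) holds.
\end{prop}

\begin{proof}
Let $(p,q)$ solve \eqref{absde} with $g=0$, and put $\varrho=q-\A_zp$. We show that $\|\eta\|^2\le CQ_0(\eta)$.

(i) Let $\|p\|_*^2=\E\int_0^Te^{-t/\delta}|p|^2dt$. In this norm, $D^*$ has norm at most $m\sqrt e$, so $\A_y$ and $\A_z$ have norm at most $K_1$. For $\varepsilon>0$, It\^o's formula gives
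\[
e^{-T/\delta}\|\eta\|^2+\delta^{-1}\|p\|_*^2\le|p(0)|^2+\big(2K_1+(1+\varepsilon)K_1^2\big)\|p\|_*^2+(1+\varepsilon^{-1})\|\varrho\|^2.
\]
It remains to take $\varepsilon$ small.

(ii) Decrease $h$ until $KM\alpha((0,h])\le c/2$, and put $I=[T-h,T]$. By \eqref{D}, $\|\one_I\A_vp\|\ge\frac c2\|\one_Ip\|$ and $\|\one_I\A_yp\|+\|\one_I\A_zp\|\le C\|\one_Ip\|$. For $t\in I$,
\[
\eta=p(t)+\int_t^T\A_yp\,ds+\int_t^T(\A_zp+\varrho)\,dW.
\]
Taking norms and averaging over $t\in I$ gives $\|\eta\|\le C(\|\A_vp\|+\|\varrho\|)$.

(iii) On $I=[T-h,T]$ the advanced terms vanish, so
\[
dp=A_1^\top p\,dt+\sum_j\big((A_3^j)^\top p+\varrho^j\big)dW^j,\qquad\A_vp=A_5^\top p.
\]
Let $\Phi$ be the fundamental matrix of the homogeneous equation, started at $T-h$. It is independent of $\F_{T-h}$, and $\sup_{t\in I}\|p(t)-\Phi(t)p(T-h)\|\le C\|\varrho\|$.

The matrix $\E\int_I\Phi^\top A_5A_5^\top\Phi\,dt$ is positive definite. Indeed, let $x$ lie in its kernel. The subspace $\{b:\ip b{\Phi(\cdot)x}\equiv0\text{ a.s.}\}$ contains $A_5V$. By It\^o's formula it is invariant under $A_1$ and the $A_3^j$. So it is $\R^n$, and $x=0$.

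It follows that $\|p(T-h)\|\le C(\|\A_vp\|+\|\varrho\|)$, and then the same bound holds for $\|\eta\|$.
\end{proof}

\section{Application II: Recursive utility and pension fund}

In this section $n=1$ and $V=\{0\}$, so $U$ is an arbitrary Borel set. Given $a\in\R$ and $b\ge0$, let $G$ solve
\begin{equation}\label{G}
G'(t)=-aG(t)-b\int G(t-r)\,\alpha(dr),\qquad G(0)=1,\qquad G=0\text{ on }[-\delta,0).
\end{equation}
For $K\ge\max(|a|,b)$, let $\AF_{a,b}$ be the class of coefficients with
\[
|A_i|\le K,\qquad A_1\le a,\qquad\phi(t,r)A_2(t)\le b\ \text{ for all }r.
\]
If $b=0$, then $G(t)=e^{-at}$ is positive for every delay and horizon.

\begin{prop}\label{scalar}
Suppose $G>0$ on $[0,T]$, and let $A\in\AF_{a,b}$. Then $L_A$ is bijective, and the ASDE
\begin{equation}\label{pi}
d\pi=\A_y\pi\,dt+\A_z\pi\,dW,\qquad\pi(0)=1
\end{equation}
has a unique solution, which is strictly positive.
\end{prop}

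\begin{proof}
\emph{Step 1: a positive solution.} Put $g(t)=G(T-t)$ and $C_0=\max g/\min g$, the extrema being taken over $[0,T]$. Then
\[
\mu_*(t):=\frac{g'(t)}{g(t)}=a+b\int_{r\le T-t}\frac{g(t+r)}{g(t)}\,\alpha(dr).
\]
Let $\mathcal S$ be the set of progressively measurable pairs $(\mu,\sigma)$ with $\mu\le\mu_*$ and $|\mu|,|\sigma|\le K(1+mC_0)$. It is closed in $L^\infty$ and contains $(A_1,0)$. For $(\mu,\sigma)\in\mathcal S$ and $t\le s\le T$, put
\[
R(t,s)=\exp\Big(\int_t^s\big(\mu-\tfrac12|\sigma|^2\big)d\tau+\int_t^s\sigma\,dW\Big).
\]
Then $\E_tR(t,s)\le g(s)/g(t)\le C_0$. This bound and $R>0$ show that
\[
(\tilde\mu,\tilde\sigma)(t)=(A_1,A_3)(t)+\E_t\int_{r\le T-t}\phi(t+r,r)\,(A_2,A_4)(t+r)\,R(t,t+r)\,\alpha(dr)
\]
defines a map of $\mathcal S$ into itself.

Give $\mathcal S$ the distance $d_\beta=\operatorname{ess\,sup}e^{\beta t}(|\mu-\mu'|+|\sigma-\sigma'|)$. The standard estimate for linear SDEs with bounded coefficients gives
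\[
\E_t|R(t,s)-R'(t,s)|^2\le Cd_\beta^2\int_t^Te^{-2\beta\tau}d\tau.
\]
So the map has Lipschitz constant $C\beta^{-1/2}$, and it has a fixed point when $\beta$ is large. For this fixed point, $\pi=R(0,\cdot)>0$ solves \eqref{pi}.

\smallskip
\emph{Step 2: an a priori estimate.} Let $(Y,Z)$ solve \eqref{lin}, and apply It\^o's formula to $\pi Y$ on $[t,T]$. For $B\in\F_t$, use the duality of $D$ and $D^*$ on $\one_B\one_{[t,T]}(Y,Z)$. Only the values of $(Y,Z)$ before time $t$ remain in the integral:
\[
\pi(t)Y(t)=\E_t\Big[\pi(T)Y(T)+\int_t^T\pi\big(A_2D(\one_{[0,t)}Y)+A_4D(\one_{[0,t)}Z)\big)ds\Big].
\]
Bound $A_2,A_4,\phi$ by constants, and use $\E_tR(t,s)\le C_0$ and $\E_tR(t,T)^2\le C$. This gives
\[
|Y(t)|\le C\big(\E_t|Y(T)|^2\big)^{1/2}+C\int_0^t(|Y|+|Z|)\,ds.
\]
Put $\rho(t)=\|\int_0^t(|Y|+|Z|)ds\|$. Expressing $\int_0^tZ\,dW$ from \eqref{lin} and using the It\^o isometry, we obtain
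\[
\sup_{s\le t}\|Y(s)\|+\|\one_{[0,t]}Z\|\le C\big(\|Y(T)\|+\rho(t)\big).
\]
Hence $\rho(t+h)\le\rho(t)+C(h+\sqrt h)\big(\|Y(T)\|+\rho(t+h)\big)$. Choose $h$ with $C(h+\sqrt h)\le1/2$ and iterate. This gives $\rho(T)\le C\|Y(T)\|$, and so
\begin{equation}\label{apriori}
|Y(0)|+\|Z\|\le C\|Y(T)\|,
\end{equation}
with the same constant for all $A\in\AF_{a,b}$.

\smallskip
\emph{Step 3: continuation.} Join $A$ by a segment to the coefficient $(a,0,\dots,0)$. The segment lies in $\AF_{a,b}$. The corresponding operators are continuous in norm, and uniformly bounded below by \eqref{apriori}. The operator of $(a,0,\dots,0)$ is onto by martingale representation. By the method of continuity, $L_A$ is bijective. Uniqueness in \eqref{pi} follows from \eqref{dual} and $\ker L_A^*=\{0\}$.
\end{proof}

\begin{cor}\label{sharp}
If $G>0$ on $[0,T]$, then Theorem \ref{main}(b) holds for $\AF_{a,b}$. If $\phi\equiv1$ and $G$ has a zero in $[0,T]$, then it fails.
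\end{cor}

\begin{proof}
The first statement follows from Proposition \ref{scalar}. For the second, take $A=(a,b,0,\dots,0)$. Variation of constants gives
\[
L_A(Y_0,Z)=G(T)Y_0+\int_0^TG(T-s)Z(s)\,dW(s).
\]
Since $G$ is Lipschitz on $[0,T]$ and has a zero, $1/G$ is not square integrable. So $W^1(T)$ is not attained, and (a) fails.
\end{proof}

The comparison theorem fails for delayed BSDEs in general \cite{di}. However, the positivity of $\pi$ lets us use the linearization argument of El Karoui, Peng and Quenez \cite{epq} at time zero. This removes concavity from the sufficient condition.

\begin{thm}\label{utility}
Suppose that $f$ does not depend on $v_\delta$, that $f_y\le a$ and $\phi f_{y_\delta}\le b$, and that $G>0$ on $[0,T]$. Then \eqref{state} has a unique solution for every control. A control $u$ maximizes $J=y(0)$ if and only if
\[
f(t,\Theta(t),u(t))=\max_{v\in U}f(t,\Theta(t),v)\qquad dt\otimes\PP\text{-a.e.}
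\]
\end{thm}

\begin{proof}
Since $V=\{0\}$, the construction leading to \eqref{error} does not change the control. So every control has a solution.

Let $(y,z)$ and $(y',z')$ be solutions for controls $u$ and $v$. Their difference vanishes at $T$. It solves \eqref{lin} with the coefficient $\int_0^1f_x(t,\Theta+\lambda(\Theta'-\Theta),v)\,d\lambda\in\AF_{a,b}$ and the additional generator term $f(t,\Theta,v)-f(t,\Theta,u)$. For $v=u$, \eqref{apriori} gives uniqueness. In general, let $\pi>0$ solve \eqref{pi} for this coefficient. It\^o's formula gives
\[
y'(0)-y(0)=\E\int_0^T\pi(t)\big(f(t,\Theta(t),v(t))-f(t,\Theta(t),u(t))\big)dt.
\]
This proves sufficiency. If the maximum condition fails on a non-null set, measurable selection and truncation give a control $v$ for which the integrand is nonnegative and not a.e.\ zero. Then $y'(0)>y(0)$.
\end{proof}

We turn to the pension fund of Example 1.2. With $d=1$, the wealth satisfies
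\[
dy(t)=\big(r_0y(t)+\lambda_0z(t)-g(y(t)-\kappa_0y(t-\delta))-c(t)\big)dt+z(t)dW(t),\qquad y(T)=\xi.
\]
Here $\kappa_0>0$, the surplus $g$ is $C^1$, Lipschitz, nondecreasing and convex, and $c$ takes values in a Borel set $U\subset[0,\infty)$. For $R\in(0,1)$ and $K_0>0$, the manager maximizes
\[
\E\int_0^Te^{-\rho t}\frac{c(t)^{1-R}}{1-R}\,dt-K_0y(0).
\]

\begin{prop}\label{pension}
Let $\delta$ and $T$ be arbitrary. Given a control $c$ with wealth $y$, put $s(t)=g'(y(t)-\kappa_0y(t-\delta))$. The ASDE
\[
dp(t)=\big((s(t)-r_0)p(t)-\kappa_0\E_t[s(t+\delta)p(t+\delta)]\big)dt-\lambda_0p(t)dW(t),\qquad p(0)=K_0,
\]
has a unique solution, and $p>0$. The control $c$ is optimal if and only if, almost everywhere, $c(t)$ maximizes $e^{-\rho t}v^{1-R}/(1-R)-p(t)v$ over $v\in U$.
\end{prop}

\begin{proof}
Here $\phi=1$ and $f_{y_\delta}=-\kappa_0g'\le0$, so we may take $b=0$. Proposition \ref{scalar} gives $p=K_0\pi>0$, and Corollary \ref{sharp} gives necessity. Since $p>0$ and $g$ is convex, $\hat H$ is concave. Theorem \ref{suff}(ii) gives sufficiency.
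\end{proof}

\section{Application III: A linear delayed system without a maximum principle}

It is natural to ask whether (a) could be replaced by unique solvability of \eqref{state}, with the given $\xi$, for every control. It cannot. Take $n=d=k=1$, $U=V=\R$, zero initial paths, and
\begin{gather*}
-dy(t)=\big(y(t-1)+\one_{[0,1/2]}(t)v(t)\big)dt-z(t)dW(t),\qquad y(3)=0,\\
J=-\frac12\,\E\int_0^3\Big(v(t)^2+\big(z(t)-\one_{(1/2,3]}(t)\big)^2\Big)dt.
\end{gather*}

\begin{prop}
For each control, the state equation has a unique solution, which depends Lipschitz continuously on the control. The unique optimal control is $u=0$. Nevertheless, if $p$ solves \eqref{asde} along the optimal triple with $l$ replaced by $\lambda l$, where $\lambda\in\R$, then $\lambda=0$ and $p=0$.
\end{prop}

\begin{proof}
Take $a=0$, $b=1$ and $\alpha$ the unit mass at $1$ in \eqref{G}. Then $G(t)$ equals $1$ on $[0,1]$, $2-t$ on $[1,2]$, and $(t-2)(t-4)/2$ on $[2,3]$. Its only zero is $t=2$. Every free triple satisfies
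\begin{equation}\label{voc}
y(3)=G(3)y(0)-\int_0^{1/2}G(3-s)v(s)\,ds+\int_0^3G(3-s)z(s)\,dW(s).
\end{equation}
The middle term is $\F_{1/2}$-measurable, and $|G(3-s)|\ge3/8$ for $s\le1/2$. By martingale representation, the condition $y(3)=0$ determines $(y(0),z)$ as a bounded linear function of $v$, with $z=0$ on $(1/2,3]$. Therefore
\[
J=-\tfrac54-\tfrac12\|v\|^2-\tfrac12\|z\|^2
\]
on admissible triples, and $u=0$ is the unique optimal control.

Along the optimal triple, the ASDE reads
\[
dp(t)=\E_t[p(t+1)]\,dt-\lambda\one_{(1/2,3]}(t)\,dW(t),\qquad p(0)=0.
\]
Write $p(3)=\E p(3)+\int_0^3\theta\,dW$ with $\theta\in\LL$. Computing $L_A^*p(3)$ from \eqref{dual} and from \eqref{voc}, we find
\[
G(3)\,\E p(3)=0,\qquad G(3-s)\,\theta(s)=-\lambda\one_{(1/2,3]}(s).
\]
Since $G(3-s)=s-1$ on $[1,2]$, square integrability of $\theta$ forces $\lambda=0$. Then $p(3)=0$, and $p=0$ by \eqref{est}.
\end{proof}

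\begin{thebibliography}{99}

\bibitem{ch} L. Chen and J. Huang (2011). A stochastic maximum principle for backward delayed system via advanced stochastic differential equation (ASDE). arXiv:1112.0703. Journal version: \emph{J. Optim. Theory Appl.}, \textbf{167} (2015), 1112--1135.

\bibitem{cl} F. H. Clarke (1983). \emph{Optimization and Nonsmooth Analysis}. Wiley.

\bibitem{di} {\L}. Delong and P. Imkeller (2010). Backward stochastic differential equations with time delayed generators -- results and counterexamples. \emph{Ann. Appl. Probab.}, \textbf{20}, 1512--1536.

\bibitem{dz} N. Dokuchaev and X. Y. Zhou (1999). Stochastic controls with terminal contingent conditions. \emph{J. Math. Anal. Appl.}, \textbf{238}, 143--165.

\bibitem{ek1} I. Ekeland (1974). On the variational principle. \emph{J. Math. Anal. Appl.}, \textbf{47}, 324--353.

\bibitem{ek2} I. Ekeland (2011). An inverse function theorem in Fr\'echet spaces. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, \textbf{28}, 91--105.

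\bibitem{epq} N. El Karoui, S. Peng and M. C. Quenez (1997). Backward stochastic differential equations in finance. \emph{Math. Finance}, \textbf{7}, 1--71.

\bibitem{fe} S. Federico (2011). A stochastic control problem with delay arising in a pension fund model. \emph{Finance Stoch.}, \textbf{15}, 421--459.

\bibitem{gm} G. Guatteri and F. Masiero (2023). Stochastic maximum principle for equations with delay: going to infinite dimensions to solve the non-convex case. arXiv:2306.07422.

\bibitem{js} A. Jourani and F. J. Silva (2018). Metric regularity under G\^ateaux differentiability with applications to optimization and stochastic optimal control problems. arXiv:1810.11617.

\bibitem{kz} M. Kohlmann and X. Y. Zhou (2000). Relationship between backward stochastic differential equations and stochastic controls: a linear-quadratic approach. \emph{SIAM J. Control Optim.}, \textbf{38}, 1392--1407.

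\bibitem{li} F. Li (2026). A global stochastic maximum principle for delayed forward-backward stochastic control systems. arXiv:2601.14138.

\bibitem{ly} X. Li and J. Yong (1995). \emph{Optimal Control Theory for Infinite Dimensional Systems}. Birkh\"auser.

\bibitem{llzz} X. Liu, Q. L\"u, H. Zhang and X. Zhang (2021). Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems. arXiv:2102.00652.

\bibitem{ms} W. Meng and J. Shi (2020). Linear quadratic optimal control problems of delayed backward stochastic differential equations. arXiv:2008.02594.

\bibitem{mswz} W. Meng, J. Shi, T. Wang and J.-F. Zhang (2023). A general maximum principle for optimal control of stochastic differential delay systems. arXiv:2302.03339.

\bibitem{pe} S. Peng (1994). Backward stochastic differential equation and exact controllability of stochastic control systems. \emph{Progr. Natur. Sci.}, \textbf{4}, 274--284.

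\bibitem{py} S. Peng and Z. Yang (2009). Anticipated backward stochastic differential equations. \emph{Ann. Probab.}, \textbf{37}, 877--902.

\bibitem{sh} J. Shi (2011). Optimal control of backward stochastic differential equations with time delayed generators. \emph{Proc. 30th Chinese Control Conference}.

\bibitem{st} J. M. Steele (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.}, \textbf{14}, 753--758.

\bibitem{ws} J. Wen and Y. Shi (2017). Maximum principle for a stochastic delayed system involving terminal state constraints. arXiv:1705.04299.

\bibitem{ww} S. Wu and G. Wang (2015). Optimal control problem of backward stochastic differential delay equation under partial information. \emph{Systems Control Lett.}, \textbf{82}, 71--78.

\end{thebibliography}
\end{document}
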